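# Stable solutions of the eternal cavity equations that are not steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eternal dynamic cavity equations describe a Markov process on a tree by time-translation invariant edge messages. We ask whether every solution is a steady state of the process. On regular trees of degree $z\ge3$ the answer is no, even for solutions that attract the untruncated iteration. For the SIS model in its monotone parameter range, whenever an outbreak can survive, a stable and nearly disease-free solution exists at every sufficiently small autoinfection probability $\alpha>0$. Its prevalence is $O(\alpha)$, whereas the prevalence of every steady state is bounded below independently of $\alpha$. For Glauber dynamics at sufficiently low temperature, a stable solution magnetized against the field exists for $z-2<h/J<3z-4$ and is not a steady state. We also give a test. For strictly positive rules, the Bethe free entropy per time step is never positive, and a solution for which it vanishes is a steady state. For the SIS solution it equals $-p\alpha+O(\alpha^2)$, where $p$ is the survival probability of an outbreak.

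## I. Introduction

A Markov process with parallel local updates,

$$
\operatorname{Prob}(\boldsymbol x^{t+1}\mid\boldsymbol x^t)=\prod_i w(x_i^{t+1}\mid x_i^t,\boldsymbol x_{\partial i}^t),\qquad x_i^t\in\{1,\dots,r\},
\tag{1}
$$

can be treated on a tree by passing messages that depend on whole trajectories [2,3]. Crotti, Barthel and Braunstein [1] recently removed the initial time from this construction. They write time-translation invariant messages as infinite matrix products and iterate the resulting *eternal dynamic cavity* (EDC) equations to a fixed point. They justify the ansatz by placing the process on a long time circle.

These equations have no first or last time. Nothing in them forces a message to be causal, that is, to make the present state of a branch independent of its future input. Is every solution nevertheless a steady state?

There is good reason to expect so. Goldstein, Kuik, Lebowitz and Maes proved that, for strictly positive local rules on $\mathbb Z^D$, every translation-invariant Gibbs measure of the space-time weights is a stationary history of the dynamics [4]. Kimura, Ruszel and Spitoni obtained such a correspondence for a class of automata on rooted trees [5].

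Unwanted fixed points are known in other settings. The large-deviation Hamiltonians of well-mixed populations have fixed points with nonzero momentum, such as the extinction point of an epidemic [6]. The static Ising model on a nonamenable graph can remain magnetized against a weak field [7], but on a regular tree that phase is a true steady state. Belief propagation for tensor networks can select a wrong phase because it neglects loops [8]. Closures that are causal by construction, such as that of Ref. [9], do not raise our question.

In this work we show that the correspondence of Ref. [4] fails on regular trees, where no loops are neglected. It fails for both models studied in Ref. [1], and the additional solutions are stable. For SIS dynamics the result needs no assumption of strong transmission and holds arbitrarily close to the epidemic threshold. We then show that the Bethe free entropy can certify a solution as physical.

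## II. Cyclic edge messages and eternal solutions

Let $\mathbb T$ be the regular tree of degree $z\ge3$. Let $w$ be strictly positive and symmetric in the neighbors. As in Appendix C of Ref. [1], trajectories $\bar x=(x^t)$ are indexed by $t\in\mathbb Z_T$. The vertex factor and the belief propagation map are

$$
f(\bar x;\bar y_1,\dots,\bar y_z)=\prod_{t\in\mathbb Z_T}w(x^{t+1}\mid x^t,y_1^t,\dots,y_z^t),
$$

$$
(\mathcal Bm)(\bar x,\bar y)=\sum_{\bar y_2,\dots,\bar y_z}f(\bar x;\bar y,\bar y_2,\dots,\bar y_z)\prod_{k=2}^z m(\bar y_k,\bar x).
\tag{2}
$$

If $m=\operatorname{Tr}\prod_tA(x^t,y^t)$, then $\mathcal Bm$ has the same form with a larger bond dimension $d$. Iterating $\mathcal B$ is the EDC method without truncation.

A *fixed point* is a positive message, invariant under time shifts, with $\mathcal Bm=\kappa m$. For a finite connected vertex set $U$ with outer boundary $\partial U$, it defines the belief

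$$
b_U\propto\prod_{i\in U}f(\bar x_i;\bar{\boldsymbol x}_{\partial i})\prod_{k\in\partial U}m(\bar x_k,\bar x_{k'}),
\tag{3}
$$

where $k'$ is the neighbor of $k$ in $U$. These beliefs are consistent. They define a Gibbs measure that is invariant under tree automorphisms and time shifts.

The Bethe free entropy per time step is

$$
\phi_T=\frac1T\Big(\ln Z_s-\frac z2\ln Z_e\Big),
\tag{4}
$$

with $Z_e=\sum m(\bar x,\bar y)m(\bar y,\bar x)$ and $Z_s=\sum(\mathcal Bm)(\bar x,\bar y)m(\bar y,\bar x)$. It does not depend on the scale of $m$.

An *eternal solution* is a limit of the beliefs of fixed points on all finite space-time windows, along a sequence $T\to\infty$ for which $\phi_T\to\phi$. We use three terms for such solutions.

- It is a *steady state* if it is the law of a stationary Markov process with rule (1).
- It is *stable* if the Jacobians of $\mathcal B$ at these fixed points, acting on messages modulo scale, have spectral radii bounded by a constant smaller than 1 and independent of $T$.
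- It is *reached from* a tensor $A_0$ if, for all large $T$, the iteration started at $A_0$ converges to these fixed points up to scale. On each window, the beliefs must converge exponentially fast and uniformly in $T$.

## III. An example that needs no truncation

The mechanism is visible in a variant with one-way couplings and two message types. Orient the 4-regular tree so that each vertex has two inputs and two outputs. Let each spin follow Glauber dynamics with coupling $J$ to its inputs and field $h=2J$. If $k$ inputs are $+$, then

$$
w(+\mid k)=\frac1{1+\delta^k},\qquad\delta=e^{-4J}.
$$

In every steady state, each spin is therefore $+$ with probability at least $1/2$.

Take the message to an output to be $\prod_tu^{[x^t=+]}$. The message to an input enters the update only through its sum over $\bar x$, which we take to be $\prod_tv^{[y^t=+]}$. With $\psi_k=w(-|k)+v^2w(+|k)$, the update preserves these forms and gives

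$$
u'=v\,\frac{\sum_k\binom2ku^kw(+|k)}{\sum_k\binom2ku^kw(-|k)},\qquad
v'=\frac{\psi_1+u\psi_2}{\psi_0+u\psi_1}.
\tag{5}
$$

All updated messages have bond dimension at most 2, so an optimal truncation to $d=2$ loses nothing. Causal messages form the invariant line $v=1$.

At $\delta=0$, Eq. (5) reads

$$
u'=v(1+4u+2u^2),\qquad v'=\frac{2v^2(1+u)}{1+v^2+2uv^2}.
$$

The origin is a fixed point with nilpotent Jacobian. By the implicit function theorem, there is an attracting fixed point with $u,v=O(\delta)$ for small $\delta>0$. Its belief assigns odds $uv=O(\delta^2)$ to $+$.

Each spin is held at $-$ by its future. Turning it to $+$ would make it very unlikely that its two outputs are $-$ at the next step, and those outputs are held at $-$ for the same reason.

## IV. Results

Consider the SIS model with transmission, recovery and autoinfection probabilities $\lambda$, $\rho$ and $\alpha$. With $k$ infected neighbors,

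$$
w(S\mid I,k)=\rho,\qquad w(S\mid S,k)=(1-\alpha)(1-\lambda)^k.
\tag{6}
$$

Autoinfection is the device used in Ref. [1] to move the dynamics away from the disease-free state. Let $p$ be the probability that an outbreak from one infected vertex survives forever when $\alpha=0$.

**Theorem 1.** *Let $z\ge3$, $0<\lambda<1$ and $0<\rho<(1-\lambda)^z$, and suppose $p>0$. For all sufficiently small $\alpha>0$, a stable eternal solution is reached from the $d=1$ tensor $A_0(x,y)=\delta_{x,S}(1-\lambda\delta_{y,I})$. It satisfies*

$$
\operatorname{Prob}(x_i^t=I)=O(\alpha),\qquad\phi=-p\alpha+O(\alpha^2),
\tag{7}
$$

$$
\operatorname{Prob}(x_i^{t+1}=I\mid i\text{ and its neighbors are }S\text{ at time }t)=(1-p)\alpha+O(\alpha^2).
\tag{8}
$$

*In every steady state, $\operatorname{Prob}(x_i^t=I)\ge c_*>0$. The constant $c_*$, the implied constants and the range of $\alpha$ depend only on $z,\lambda,\rho$.*

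The condition on $\rho$ makes the dynamics monotone. For $z=3$ and $\rho=0.1$, as in Ref. [1], it allows $\lambda\le0.53$, while the threshold reported there is near $0.055$.

By Eq. (6), the probability in Eq. (8) should be exactly $\alpha$. To first order, the solution omits precisely those spontaneous infections that would have started a lasting epidemic. The $n$th iterate describes a ball whose outer layer is conditioned to stay healthy at all times. The effect of this conditioning does not fade as $n\to\infty$.

Next consider Glauber dynamics, $w(\sigma\mid\boldsymbol\sigma_{\partial i})\propto\exp[\sigma(h+J\sum_{j\in\partial i}\sigma_j)]$, with $h=\eta J$.

**Theorem 2.** *Let $z\ge3$ and $z-2<\eta<3z-4$. For all sufficiently large $J$, a stable eternal solution is reached from the $d=1$ tensor $A_0(x,y)=\delta_{x,-}\,w(-\mid y,-,\dots,-)$. It is not a steady state, and its magnetization tends to $-1$ as $J\to\infty$. If instead $\eta>3z-4$, the magnetizations of all eternal solutions stay bounded away from $-1$ as $J\to\infty$.*

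For $z=3$ the window is $J<h<5J$. When $h>3J$, the field outweighs all three neighbors. At low temperature the true dynamics then turns almost every spin to $+$ in one step, from any initial state.

Finally, the quantity $\phi$ bounds how far a solution is from obeying the dynamics. Write $D$ for relative entropy and $\bar U=U\cup\partial U$.

**Theorem 3.** *For every strictly positive symmetric rule, every eternal solution, every finite connected $U$ and every $\ell\ge0$,*

$$
\mathbb E\,D\Big(\operatorname{Law}\big(\boldsymbol x_U^1\mid\boldsymbol x_{\bar U}^{-\ell},\dots,\boldsymbol x_{\bar U}^0\big)\,\Big\Vert\,\prod_{i\in U}w(\cdot\mid x_i^0,\boldsymbol x_{\partial i}^0)\Big)\le-|U|\,\phi .
\tag{9}
$$

*In particular $\phi\le0$, and a solution with $\phi=0$ is a steady state.*

Appendix A constructs stable solutions from a cluster expansion. Appendices B and C verify its hypothesis for the two models, and Appendix D proves Theorem 3.

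## V. Discussion

Convergence and stability of the EDC iteration do not show that its output describes the dynamics, even when no truncation error is present. This does not put the results of Ref. [1] in doubt, since they were compared with simulations and exact values. It matters where no such comparison is available.

Theorem 3 offers an inexpensive check. For a matrix-product message, the growth rates of $Z_s$ and $Z_e$ are given by dominant eigenvalues of transfer matrices. If the tensor describes a hidden Markov chain that emits $x^t$ and is then updated using $y^t$, both matrices are stochastic, so both eigenvalues equal 1. The exact update preserves this class of tensors. A generic initialization or truncation need not respect it.

Our results have limits. Outside Sec. III, we have not analyzed the truncated iteration. The range of $\alpha$ in Theorem 1 is not explicit, and we do not classify all solutions. We also have not proved that every eternal solution that is a steady state has $\phi=0$.

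## Appendix A: Stable solutions from a cluster expansion

Let the states be $0$ and $1$. The *predecessors* of a site $(i,t+1)$ are the sites $(j,t)$ with $j=i$ or $j\in\partial i$. The *factor* at a site is its transition probability, and it involves that site and its predecessors. Two sites are *linked* if some factor involves both. Let $\Delta$ bound the number of sites equal or linked to a given one.

A *polymer* $\gamma$ is a finite set of sites, connected through links. Two polymers are *compatible* if they are disjoint and not linked. Put state 1 on $\gamma$ and state 0 elsewhere, and define

$$
\zeta(\gamma)=\prod_{\text{sites}}\frac{\text{factor}}{w(0\mid0,\dots,0)}.
$$

Relative to the all-0 configuration, the weight of a finite set of 1s is the product of $\zeta$ over its components.

We will use the mass-transport principle [10]. It states that $\sum_jF(i,j)=\sum_jF(j,i)$ for any summable $F$ invariant under tree automorphisms. The same holds for sites when $F$ is also invariant under time shifts.

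**Proposition.** *Suppose there are $c>0$ and $\varepsilon\le1$ such that, for all large $T$ and every site $\omega$,*

$$
\sum_{\gamma\ni\omega}\zeta(\gamma)e^{2c|\gamma|}\le\varepsilon c/\Delta .
\tag{A1}
$$

*Then a stable eternal solution is reached from $A_0(x,y)=\delta_{x,0}\,w(0\mid0,y,0,\dots,0)$. It is the infinite-volume gas of compatible polymers on $\mathbb T\times\mathbb Z$, and*

$$
\phi=\ln w(0\mid0,\dots,0)+\sum_{\gamma\ni\omega}\frac{\zeta(\gamma)}{|\gamma|}+O(\varepsilon^2).
\tag{A2}
$$

*The expansion.* We use the Kotecký–Preiss theorem [11]. Suppose that $\sum_{\gamma'\nsim\gamma}|\zeta(\gamma')|e^{2c|\gamma'|}\le c|\gamma|$ for all $\gamma$, where $\nsim$ denotes incompatibility. Then the partition function of each finite region $\Lambda$ satisfies

$$
\ln Z(\Lambda)=\sum_{\Gamma\subset\Lambda}\Phi(\Gamma),\qquad
\sum_{\Gamma\nsim\gamma}|\Phi(\Gamma)|e^{c|\Gamma|}\le c|\gamma|.
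\tag{A3}
$$

Here $\Gamma$ runs over sets of polymers connected through incompatibility, called clusters, and $|\Gamma|$ counts the sites covered. The term $\Phi(\Gamma)$ collects the monomials of $\ln Z$ that involve exactly the polymers of $\Gamma$.

By (A1), the hypothesis still holds after all weights are multiplied by a complex number of modulus at most $1/\varepsilon$. The Schwarz lemma therefore improves the bound in (A3) to $\varepsilon c|\gamma|$. It also shows that the terms beyond first order in $\zeta$ sum to $O(\varepsilon^2|\gamma|)$.

*Convergence.* For a finite set $Y$ of sites,

$$
\operatorname{Prob}_\Lambda(Y\text{ is all }0)=\exp\Big(-\sum_{\Gamma\subset\Lambda,\ \Gamma\text{ meets }Y}\Phi(\Gamma)\Big).
\tag{A4}
$$

These probabilities determine all local marginals. A cluster touching two vertices at distance $n$ covers at least $n/2$ sites. Local marginals therefore converge exponentially as $\Lambda$ grows, uniformly in $T$. They also converge as $T\to\infty$, because clusters covering fewer than $T-1$ sites are the same as on $\mathbb T\times\mathbb Z$.

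Let $m_n=\mathcal B^nm_0$, where $m_0$ is generated by $A_0$. This is the partition function of a branch whose vertices at depth $n$ and beyond are pinned to 0. Hence the beliefs of $m_n$ are marginals of the polymer gas in a finite region.

To see that the messages themselves converge, let $\Lambda_n$ consist of the sites at depth less than $n$ in the branch with root $i$. Let $\bar{\boldsymbol x}_c$ denote the trajectories of the children of $i$. Then

$$
m_n(\bar x,\bar y)\propto\mathbb E_{\Lambda_n}\left[\frac{\mathbf 1(\bar x_i=\bar x)\,f(\bar x;\bar y,\bar{\boldsymbol x}_c)}{f(\bar x;\bar0,\bar{\boldsymbol x}_c)\,f(\bar0;\bar x,\bar0,\dots,\bar0)}\right].
$$

For fixed $T$ the observable is local, so $m_n$ converges up to scale to some $m\ne0$. Continuity gives $\mathcal Bm\propto m$, and positivity of $w$ gives $m>0$.

*Stability.* In the coordinates $m(1+\psi)$, the Jacobian acts modulo constants as $(z-1)L$, where

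$$
L\psi(\bar x_i,\bar x_j)=\mathbb E[\psi(\bar x_k,\bar x_i)\mid\bar x_i,\bar x_j],\qquad k\in\partial i\setminus j.
$$

Let $\psi$ be a nonconstant eigenfunction with eigenvalue $\mu$. The Markov property of (3) gives

$$
\mu^n\operatorname{Var}\psi=\sum_e\operatorname{Cov}\big(\psi(e),\psi(e_0)\big),
\tag{A5}
$$

where $e$ runs over the $(z-1)^n$ edges $n$ steps into the branch behind $e_0=(i,j)$.

Expand $\psi$ in indicators of events "$Y$ is all 0". By (A4), each covariance is at most a $T$-dependent constant times the sum of $|\Phi(\Gamma)|$ over clusters meeting both edges. Such a cluster has $|\Gamma|\ge(n-1)/2$, and it meets at most $z|\Gamma|$ edges. The right side of (A5) is thus $O_T(ne^{-cn/2})$. Taking $n$th roots gives $|\mu|\le e^{-c/2}$ for every $T$.

*Free entropy.* Divide $m_n$ by the weight of the all-0 configuration. Let $B_n(i)$ be the ball of radius $n$, taken at all times. Then

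$$
Z_s=w(0\mid0,\dots,0)^T\,Z(B_n(i)),\qquad Z_e=Z(B_n(i)\cap B_n(j)).
$$

For each cluster, the set $\{i:\Gamma\subset B_n(i)\}$ is a finite subtree. If it is nonempty, its number of vertices exceeds its number of edges by one. Insert (A3) into (4), apply mass transport, and let $n\to\infty$. This yields

$$
\phi_T=\ln w(0\mid0,\dots,0)+\sum_{\Gamma\ni\omega}\frac{\Phi(\Gamma)}{|\Gamma|}.
$$

Letting $T\to\infty$ and keeping the first-order terms proves (A2). ∎

## Appendix B: SIS dynamics

Here $0=S$ and $1=I$, and $X_t$ is the set of infected vertices. Constants depend only on $z,\lambda,\rho$. Take $\alpha$ small enough that $\rho\le(1-\alpha)(1-\lambda)^z$, and generate the process with one uniform random variable per site. It is then monotone in the initial set, in $\alpha$, and in any set of sites that we force to be infected.

### 1. Growth of sparse sets

This step adapts the border-point argument for the contact process [12,13]. Set $\alpha=0$. A set of size $n$ dies in one step with probability at least $[\rho(1-\lambda)^z]^n$. Thus $|X_t|\to\infty$ almost surely on survival. Since $p>0$, we can fix $K$ such that an outbreak from one vertex has, at time $K$, at least 12 infected vertices on average in each of its $z$ branches.

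Call $i\in X$ *free* if some branch at $i$ contains no point of $X$ within distance $2K$ of $i$. Choose such a branch for each free vertex and cut it at depth $K$. These pieces are disjoint. Indeed, two free vertices within distance $2K$ lie outside each other's chosen branches.

Let $\mathcal F$ be the forest consisting of $X$ and all paths of length at most $2K$ between its points. Vertices of $\mathcal F\setminus X$ have degree at least 2, and points of $X$ that are not free have degree $z\ge3$. Consequently

$$
\deg_{\mathcal F}(i)-2\ \ge\ \mathbf 1(i\in X)-3\cdot\mathbf 1(i\text{ is free}),\qquad i\in\mathcal F.
\tag{B1}
$$

For finite $X$, summing shows that at least a third of its points are free. Monotonicity then gives $\mathbb E|X_K|\ge4|X_0|$.

The variable $|X_K|$ is a sum of $O(|X_0|)$ indicators, which split into a bounded number of independent families. The inequalities of Hölder and Hoeffding give $\ln\mathbb Ee^{-s|X_K|}\le(-4s+Cs^2)|X_0|$. We can therefore fix $s>0$ with

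$$
\mathbb E\,e^{-s|X_K|}\le e^{-3s|X_0|}\quad\text{for every finite }X_0.
\tag{B2}
$$

Forcing additional infections preserves this bound.

### 2. Prevalence of steady states

Let $\alpha>0$ and start with every vertex susceptible. The prevalence $\pi_t$ increases to a limit $\pi_\infty>0$. By monotonicity, $\pi_\infty$ is a lower bound for the prevalence of every steady state.

We use the following fact [14, Theorem 4.16]. For each $\epsilon>0$ there is $\epsilon'>0$ such that, in a random $z$-regular graph on $N$ vertices, with probability tending to one, every set of at most $\epsilon'N$ vertices induces mean degree at most $2+\epsilon$.

The forest $\mathcal F$ of $X_t$ is a finite-range function of independent variables, with vertex density at most $C\pi_t$. Running the same construction on random regular graphs shows that its mean degree is at most $2+\epsilon$ whenever $C\pi_t<\epsilon'$.

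Take $\epsilon=1/(4C)$. Averaging (B1) shows that free vertices then have density at least $\pi_t/4$. Choose their branches at random and apply mass transport to obtain $\pi_{t+K}\ge3\pi_t$. This cannot hold for all $t$, so $\pi_\infty\ge c_*:=\epsilon'/C$.

### 3. Finite outbreaks with many seeds

A *seed* of a set of sites is an element with no predecessor in the set. Let $W_a(\gamma)$ be the product of the $\alpha=0$ factors, except that each seed receives the factor $a$. We claim that there are $a_0,c_1,C>0$ such that, on $\mathbb T\times\mathbb Z$,

$$
\sum_{\gamma\ni\omega}W_a(\gamma)e^{c_1|\gamma|}\le Ca\qquad(a\le a_0).
\tag{B3}
$$

With one seed, this is an exponential tail for finite supercritical clusters, analogous to the percolation result of Ref. [15]. With several seeds we must also sum over all the ways in which outbreaks merge.

We use a standard tree bound. Let objects $\iota$ have weights $q(\iota)\ge0$, sizes $|\iota|\ge1$, and a symmetric relation of touching. Give a family the product of its weights. Then

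$$
\sum_{\iota'\text{ touches }\iota}q(\iota')e^{\theta|\iota'|}\le\theta|\iota|\ \ \text{for all }\iota
\quad\Longrightarrow\quad
\sum_{\text{connected families}\,\ni\,\iota}\ \prod q\le q(\iota)e^{\theta|\iota|}.
\tag{B4}
$$

This follows by induction on the depth of a spanning tree rooted at $\iota$.

For an automorphism-invariant function $G$ of finite objects, define the sum per vertex

$$
{\sum}'G=\sum_{\iota:\,o\in V(\iota)}\frac{G(\iota)}{|V(\iota)|}.
$$

Here $o$ is a fixed vertex, and $V(\iota)$ is any finite nonempty vertex set assigned equivariantly. By mass transport, the value does not depend on this assignment.

A *history up to time $t$* is a finite set $H$ of sites with times at most $t$. Its weight $W_a(H)$ and its links use only the factors at times at most $t$. Write $H_t$ for its last slice. With $c_0>0$ to be chosen, put

$$
M_j={\sum}'\,W_a(H)\,e^{c_0|H|-s|H_0|}.
$$

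The sum is over connected histories up to time 0 that start after time $-jK$ and have $H_0\ne\emptyset$. Thus $M_0=0$.

Let $N_j$ be the corresponding sum of $W_a(H)e^{c_0|H|-s|H_K|}$ over connected histories up to time $K$ that start after $-jK$ and contain a site at some time $\ge0$. The slice $H_K$ may be empty. Shifting time shows that $M_{j+1}\le N_j$.

The *ingredients* of a history counted in $N_j$ are the components of its restriction to times $\le0$, together with its seeds at times $1,\dots,K$. Each of these components has a nonempty slice at time 0. Otherwise no later factor would involve it, and it would be the whole history.

The *footprint* of an ingredient is this slice, or the vertex of the seed. Let $|\iota|$ be the size of the footprint. Two ingredients touch if their footprints are within distance $2K+2$. Every site at times $1,\dots,K$ descends from an ingredient and lies within distance $K$ of its footprint. The ingredients therefore form a connected family.

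Fix the ingredients. The remaining factors give the probability of the continuation under the $\alpha=0$ process with the new seeds forced. The continuation has at most $C\sum|\iota|$ sites. Choose $c_0$ with $c_0C\le s$. By (B2), the sum over continuations is at most $\prod q(\iota)$, where

$$
q(H)=W_a(H)e^{c_0|H|-2s|H_0|},\qquad q(\text{seed})=ae^s.
$$

Take $\theta=s/2$. Since $ne^{-sn/2}$ is bounded,

$$
\sum_{\iota'\text{ touches }\iota}q(\iota')e^{\theta|\iota'|}
\le C|\iota|\,{\sum}'|\iota'|\,q(\iota')e^{\theta|\iota'|}
\le C'|\iota|(M_j+a).
$$

Thus (B4) applies when $M_j+a$ is below a fixed constant. Every family contains an ingredient, so mass transport gives

$$
M_{j+1}\le N_j\le{\sum}'q(\iota)e^{\theta|\iota|}\le e^{-s/2}M_j+Ke^{3s/2}a.
$$

For small $a$, induction shows that $M_j,N_j\le Ca$ for all $j$.

As $j\to\infty$, the sum $N_j$ includes every polymer whose last occupied time lies in $\{0,\dots,K-1\}$. Mass transport gives $\sum_{\gamma\ni\omega}W_a(\gamma)e^{c_0|\gamma|}/|\gamma|\le Ca$. This proves (B3) with $c_1=c_0/2$.

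### 4. Polymers that wind around the time circle

A polymer on $\mathbb T\times\mathbb Z_T$ that misses a time slice lifts to $\mathbb T\times\mathbb Z$ with the same weight, so it is covered by (B3).

Any other polymer has $|\gamma|\ge T$ and a slice $t_0$ with $k\le|\gamma|/T$ sites. Unroll it onto the times $t_0,\dots,t_0+T$, repeating this slice at both ends. The resulting set $\tilde\gamma$ gains $k$ seeds and a final extinction step. Therefore

$$
W_a(\gamma)\le[a\rho(1-\lambda)^z]^{-|\gamma|/T}\,W_a(\tilde\gamma).
$$

Say that two polymers in this time window touch if their projections to the circle intersect. The components of $\tilde\gamma$ then form a connected family. Each site of the circle has at most two preimages.

Fix a sufficiently small $a$, independent of $\alpha$. By (B3), the bound (B4) applies with $q(\gamma)=W_a(\gamma)e^{c_1|\gamma|/2}$ and $\theta=c_1/2$. For each $t_0$, it gives

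$$
\sum_{\gamma\ni\omega}W_a(\tilde\gamma)e^{c_1|\tilde\gamma|/2}\le1,
$$

where the sum is over polymers cut at $t_0$. For large $T$, the unrolling factor is at most $e^{c_1|\gamma|/8}$. Hence, for $\alpha\le a$,

$$
\sum_{\text{winding }\gamma\ni\omega}W_\alpha(\gamma)e^{c_1|\gamma|/4}\le Te^{-c_1T/8}.
\tag{B5}
$$

### 5. Proof of Theorem 1

Comparing factors gives $\zeta(\gamma)=W_\alpha(\gamma)e^{O(\alpha|\gamma|)}$. By (B3) and (B5), condition (A1) holds with $c=c_1/16$ and $\varepsilon=O(\alpha)$, for small $\alpha$ and all large $T$. The Proposition supplies the stable solution. Its prevalence is at most $\sum_{\gamma\ni\omega}\zeta(\gamma)=O(\alpha)$.

Polymers with at least two seeds satisfy $W_\alpha\le(\alpha/a_0)^2W_{a_0}$, so they contribute $O(\alpha^2)$. Polymers whose only seed is $\omega$ are exactly the finite outbreaks from $\omega$. Their total $W_\alpha$-weight is $(1-p)\alpha$. Mass transport and (A2) now give

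$$
\phi=\ln(1-\alpha)+(1-p)\alpha+O(\alpha^2),
$$

which proves (7).

A given polymer occurs with probability $\zeta(\gamma)\exp(-\sum_{\Gamma\nsim\gamma}\Phi(\Gamma))=\zeta(\gamma)[1-O(\alpha|\gamma|)]$. Summing over polymers that have $\omega$ as a seed gives $(1-p)\alpha+O(\alpha^2)$. The conditioning event in (8) has probability $1-O(\alpha)$, so (8) follows. The bound for steady states was proved in part 2. ∎

## Appendix C: Glauber dynamics

Here $0=-$ and $1=+$. Let $k_\omega$ count the neighbors of $\omega$ that were $+$ at the preceding time, and put $g_k=\eta-z+2k$. Up to an error of at most $\ln2$,

$$
-\ln w(-|k)=2J(g_k)_+,\qquad-\ln w(+|k)=2J[(g_k)_+-g_k].
$$

Thus $\zeta(\gamma)=e^{-2JE(\gamma)+O(|\gamma|)}$, with an implied constant depending only on $z$, where

$$
E(\gamma)=\sum_\omega\big[(g_{k_\omega})_+-(g_0)_+\big]-\sum_{\omega\in\gamma}g_{k_\omega}.
$$

We have $\sum_\omega k_\omega=z|\gamma|$. The bonds between two consecutive time slices form a forest, so $n_\gamma:=\sum_{\omega\in\gamma}k_\omega\le2|\gamma|$.

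For $\eta\ge z$,

$$
E(\gamma)=(3z-\eta)|\gamma|-2n_\gamma\ge(3z-4-\eta)|\gamma|.
\tag{C1}
$$

For $z-2<\eta<z$, we have $0<g_1<2$ and hence $(g_k)_+\ge kg_1$. This gives

$$
E(\gamma)\ge g_1\sum_{\omega\notin\gamma}k_\omega\ge g_1(z-2)|\gamma|.
$$

There are at most $(e\Delta)^n$ polymers of size $n$ through a site. Throughout the stated window, (A1) therefore holds for large $J$ with $c=1$ and $\varepsilon\to0$ as $J\to\infty$. The Proposition gives a stable solution whose density of $+$ tends to zero.

Consider sites $(i_1,1),\dots,(i_n,n)$ along a ray of the tree. By (A1), the solution makes all of them $+$ with probability at most $e^{-2n}$. In a steady state this probability is at least a positive constant times $2^{-n}$, because $g_1>0$ implies $w(+|k)>1/2$ for $k\ge1$. So the solution is not a steady state.

Finally, let $\eta>3z-4$. Take $\gamma=U\times\{1,\dots,\ell\}$ with $U$ connected, so that $n_\gamma=2(|U|-1)(\ell-1)$. The equality in (C1) gives $E(\gamma)<0$ for a fixed large choice of $U$ and $\ell$. Hence $\zeta(\gamma)\ge1$ for large $J$.

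By (3), every fixed point with large $T$ then assigns probability at most $1/2$ to the event that all sites in or linked to $\gamma$ are $-$. Its density of $+$ is therefore at least $1/(2\Delta|\gamma|)$. ∎

## Appendix D: The free-entropy test

We compare the belief with a causal process whose boundary spins use only the history of their own edge. This comparison process is modeled on the local-field equations of Ref. [16].

Scale the fixed point so that $Z_e=1$. Then $\ln\kappa=T\phi_T$, and the normalization of (3) is $\kappa^{|U|}$. The edge belief is $b(\bar x,\bar y)=m(\bar x,\bar y)m(\bar y,\bar x)$. If $\mathcal H$ is its entropy, symmetry gives $\mathbb E\ln m=-\mathcal H/2$.

Define a law $Q$ for the variables in $\bar U$ at times $0,\dots,T-1$. Start from the uniform distribution. At each step, first update the vertices of $U$ by $w$. Then draw each boundary variable independently from

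$$
b\big(x_k^{t+1}\mid x_k^0,\dots,x_k^t;\ x_{k'}^0,\dots,x_{k'}^{t+1}\big).
$$

Let $\mathcal H'$ be the sum over $t$ of the entropies of these conditional laws, averaged under $b$. Write the chain rule for $\mathcal H$, revealing the two endpoints in turn at each time. Conditioning reduces entropy and $b$ is symmetric, so $\mathcal H\ge2\mathcal H'$.

In $b_U/Q$, all factors $w$ cancel except those from time $T-1$ to time 0, and these are at most 1. Therefore

$$
D(b_U\Vert Q)\le-|U|T\phi_T+|\bar U|\ln r+|\partial U|\Big(\mathcal H'-\frac{\mathcal H}2\Big)\le-|U|T\phi_T+|\bar U|\ln r.
$$

Expand the left side by the chain rule and retain only the updates of $U$. By convexity and shift invariance, each update from a time $t\ge\ell$ contributes at least the left side of (9), evaluated at period $T$. There are $T-1-\ell$ such updates. Dividing by $T$ and taking the limit proves (9).

If $\phi=0$, the conditional law in (9) equals the product of the transition probabilities for every $U$ and $\ell$. The solution is then a stationary Markov process with rule (1). ∎

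## References

[1] S. Crotti, T. Barthel and A. Braunstein, *Nonequilibrium steady-state dynamics of Markov processes on graphs*, arXiv:2411.19100.

[2] I. Neri and D. Bollé, J. Stat. Mech. P08009 (2009).

[3] T. Barthel, C. De Bacco and S. Franz, Phys. Rev. E **97**, 010104 (2018); S. Crotti and A. Braunstein, Proc. Natl. Acad. Sci. USA **120**, e2307935120 (2023).

[4] S. Goldstein, R. Kuik, J. L. Lebowitz and C. Maes, Commun. Math. Phys. **125**, 71 (1989).

[5] B. Kimura, W. Ruszel and C. Spitoni, *Ergodicity versus non-ergodicity for probabilistic cellular automata on rooted trees*, arXiv:1710.00084.

[6] V. Elgart and A. Kamenev, Phys. Rev. E **70**, 041106 (2004); M. I. Dykman, I. B. Schwartz and A. S. Landsman, Phys. Rev. Lett. **101**, 078101 (2008).

[7] J. Jonasson and J. E. Steif, J. Theor. Probab. **12**, 549 (1999).

[8] S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin, arXiv:2604.03228.

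[9] P. Mann and S. Dobson, *Space–time message passing for endemic diseases*, arXiv:2608.08343.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Chap. 8.

[11] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[12] R. Pemantle, Ann. Probab. **20**, 2089 (1992); G. J. Morrow, R. B. Schinazi and Y. Zhang, J. Appl. Probab. **31**, 250 (1994).

[13] J.-C. Mourrat and D. Valesin, arXiv:1405.0865; S. Lalley and W. Su, arXiv:1502.07421; W. Su, arXiv:1503.04895.

[14] S. Hoory, N. Linial and A. Wigderson, Bull. Amer. Math. Soc. **43**, 439 (2006).

[15] J. Hermon and T. Hutchcroft, Invent. Math. **224**, 445 (2021).

[16] D. Lacker, K. Ramanan and R. Wu, *Marginal dynamics of interacting diffusions on unimodular Galton–Watson trees*, Probab. Theory Relat. Fields **187**, 817 (2023).
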